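# Selective Learning with Bounded Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective learning, a learner facing an arbitrary sequence of $n$ data points picks a window and commits to one of $m$ models for all of it. It is compared with the best model for that window. Qiao and Valiant (2021) showed that if the learner may look back only as far as the window extends forward, the optimal excess risk lies between $\log m/\log n$ and its square root. We close this gap, up to constant factors, for every $m$ and $n$. The rate is $\sqrt{\log m/\log n}$ once $m\ge\log n$, and it changes form at $m\approx\sqrt{\log n}$. We then allow a recall of $\rho$ times the window length. For every $\rho>0$ and $m\ge\log^2 n$, the optimal risk has order
$$\min\left\{1,\ \sqrt{\frac{\log m\cdot\log(1+1/\rho)}{\log n}}+\frac{\log\log m+\log\log n}{\log n}\right\}.$$
The upper bound averages over restarts, following Schneider and Vodrahalli (2024), and gives each restart a prior learned from the data just before it.

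## 1 Introduction

Selective learning asks how well one can choose a model for future data that obey no statistical assumption. The learner decides when to deploy a model and for how long, and it cannot switch during the deployment. Its excess risk is the average loss of that model minus the average loss of the best model on the same window. With $m$ models and $n$ data points, an expected excess risk of $O((\log\log m+\log\log n)/\log n)$ is achievable (Qiao and Valiant, 2021).

The algorithm behind this bound reads a history much longer than its window. Qiao and Valiant therefore also studied *bounded-recall* learners, which fix a window of length $w$ in advance and read only the $w$ points before it. For these learners they proved an upper bound of $O(\sqrt{\log m/\log n})$ and a lower bound of $\Omega(\min\{1,\log m/\log n\})$. This leaves two questions. Where in this quadratic gap does the truth lie? And how does the risk change if the learner may read $\rho w$ points?

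We answer both.

- **Recall equal to the window.** The upper bound of Qiao and Valiant is tight whenever $m\ge\log n$. Neither of their bounds is tight for constant $m$. For $m\le\sqrt{\log n}$ the rate is $\frac{m}{\log n}\log\big(2+\frac{\log n}{m^2}\big)$. Theorem 2.3 gives the rate for all $m$.

- **Longer recall.** For $\rho\ge1$, the two algorithms of Qiao and Valiant give risk of order $\sqrt{\log m/\log n}$ and $\sqrt{\log m/\rho}+\log(2\rho)/\log n$, respectively. We show that the gains from a long sequence and from a long recall multiply, so that the leading term is $\sqrt{\log m/(\rho\log n)}$. For example, take $\rho=\log n$ and $m$ polylogarithmic in $n$. The risk drops from $\tilde O(1/\sqrt{\log n})$ to $\tilde O(1/\log n)$.

- **The whole tradeoff.** One construction gives matching lower bounds for every $\rho>0$ when $m\ge\log^2n$. This includes recall much shorter than the window (Theorem 2.4).

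Our starting point is the AverageRestart algorithm of Schneider and Vodrahalli (2024) for regret minimization with bounded recall. It restarts a learner at a uniformly random point of the recent past. Regrouping the resulting predictions by restart point turns a cumulative guarantee for that learner into a guarantee for a time-invariant rule.

We add a warm start. A restart from the uniform distribution costs $\log m$. We instead restart from a sharply concentrated distribution fitted to the preceding data. The cost becomes a relative entropy between the distributions fitted at two adjacent time scales, and these costs telescope over scales.

**Related work.** Selective prediction is due to Drucker (2013). Qiao and Valiant (2019) introduced its learning version and proved an $O(\sqrt{m/\log n})$ bound for empirical risk minimization. Telescoping a potential over a random time scale comes from these papers.

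The closest work is Qiao and Valiant (2021). We borrow their soft-minimum potential and their idea of making different ranges of window lengths hard separately. Their hybrid algorithm already predicts at a random position inside a dyadic block, which is a restart tied to the clock. The time-invariant form of averaging over restarts, and its analysis by zero padding, are from Schneider and Vodrahalli (2024), who do not study selective learning. Gatmiry and Schneider (2024) extend bounded-recall regret minimization to general patterns of visibility between rounds.

## 2 Model and Preliminaries

We identify the $s$-th data point with its vector of losses $z_s\in[0,1]^m$. Our upper bounds therefore apply to every class of $m$ models. Our lower bounds use the class of coordinate maps on $[0,1]^m$. The sequence $z_1,\dots,z_n$ is fixed in advance, and we set $z_s=0$ for all other integers $s$. Write
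$$u(t,a)=\frac1a\sum_{s=t+1}^{t+a}z_s,\qquad V(u)=\min_i u_i,\qquad g_i(u)=u_i-V(u).$$
The function $V$ is concave and each $g_i$ is convex. We write $g(u)$ for the vector $(g_i(u))_i$ and $\operatorname{mean}(u)$ for the average of the coordinates of $u$.

**Definition 2.1 (Excess Risk).** A learner outputs integers $t\ge0$ and $w\ge1$ with $t+w\le n$, together with a model $i$. Its excess risk is $g_i(u(t,w))$.

**Definition 2.2 (Bounded-Recall Learners).** A randomized learner has *recall $\rho$* if it draws $(t,w)$ without seeing any data, and then chooses $i$ by a measurable rule that uses only $t$, $w$, its own randomness, and the points $z_s$ with $t-\lfloor\rho w\rfloor<s\le t$. It is *stationary* if this rule does not use $t$. We write $\mathsf R(n,m,\rho)$ for the infimum, over learners with recall $\rho$, of the worst-case expected excess risk.

The case $\rho=1$ is the definition of Qiao and Valiant (2021). Throughout, $n\ge512$ and $m\ge2$, all hidden constants are absolute, and
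$$K=\ln n,\qquad L=\ln m,\qquad \kappa=\ln(1+1/\rho).$$

**Theorem 2.3.** For all $m$ and $n$,
$$\mathsf R(n,m,1)=\begin{cases}\Theta\left(\dfrac mK\ln\Big(2+\dfrac K{m^2}\Big)\right)&\text{if } m^2\le K,\\[3mm] \Theta\left(\min\left\{1,\sqrt{\dfrac{\ln(2+m^2/K)}{K}}\right\}\right)&\text{if } m^2\ge K.\end{cases}$$

**Theorem 2.4.** For all $\rho>0$ and $m\ge K^2$,
$$\mathsf R(n,m,\rho)=\Theta\left(\min\left\{1,\ \sqrt{\frac{L\kappa}{K}}+\frac{\ln(LK)}{K}\right\}\right).$$
The upper bound holds for every $m\ge2$.

In both theorems the upper bound is attained by a stationary learner.

### 2.1 Random windows

Let $J=\lfloor\frac12\log_2n\rfloor$. All our learners draw a scale $j$ uniformly from $\{0,\dots,J-1\}$ and, independently, a time $t$ uniformly from $\{0,\dots,\lfloor n/2\rfloor\}$. Any nonnegative function $\xi$ then satisfies
$$\mathbb E\,\xi(t)\le\frac2n\sum_{t\in\mathbb Z}\xi(t).\tag{1}$$
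For a function $F$ on $[0,1]^m$ with $F(0)=0$, define
$$F[a]=\frac1n\sum_{t\in\mathbb Z}F(u(t,a)).$$

**Lemma 2.5.** Suppose $0\le F(u)\le c\cdot\operatorname{mean}(u)$ for all $u$. Then for all integers $a,d\ge1$,
$$\big|\mathbb E_j\big(F[2^{j+d}a]-F[2^ja]\big)\big|\le cd/J.$$

*Proof.* We have $\sum_tu(t,a)=\sum_sz_s$, so $0\le F[a]\le c$ for every $a$. The sum over $j$ splits into $d$ telescoping sums, each of absolute value at most $c$. ∎

### 2.2 Exponential weights

We need two standard facts. For $\beta>0$, let $P(u)$ be the distribution with $P(u)_i\propto e^{-\beta u_i}$, and let
$$\Phi(u)=-\frac1\beta\ln\Big(\frac1m\sum_ie^{-\beta u_i}\Big).$$

**Lemma 2.6.**

(a) $0\le\langle P(u),u\rangle\le\Phi(u)\le\min\{\operatorname{mean}(u),\,V(u)+L/\beta\}$.

(b) If $\bar u$ is the average of $u^1,\dots,u^r$, then
$$\sum_b\mathrm{KL}\big(P(\bar u)\,\|\,P(u^b)\big)=\beta\Big(r\Phi(\bar u)-\sum_b\Phi(u^b)\Big).$$

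(c) If $a\le n$, then $\Phi[a]\le V[a]+2L/\beta$.

*Proof.* Every distribution $p$ satisfies
$$\mathrm{KL}(p\,\|\,P(u))=\beta\langle p,u\rangle+\mathrm{KL}(p\,\|\,\mathrm{unif})-\beta\Phi(u).$$
For (a), take $p$ to be $P(u)$, the uniform distribution, and a point mass on the best model. For (b), take $p=P(\bar u)$, sum the identity over $u=u^b$, and subtract $r$ times the identity at $u=\bar u$. For (c), use (a) and note that fewer than $2n$ windows of length $a$ meet $\{1,\dots,n\}$. ∎

The second fact is the small-loss bound for Hedge (Littlestone and Warmuth, 1994; Freund and Schapire, 1997).

**Lemma 2.7.** Let $x^1,\dots,x^M\in[0,1]^m$, let $p^0$ be a distribution with full support, and let $p^r_i\propto p^0_i\exp(-\sum_{b\le r}x_i^b)$. For every distribution $p^*$,
$$\sum_{r=0}^{M-1}\langle p^r,x^{r+1}\rangle\le2\,\mathrm{KL}(p^*\|p^0)+2\sum_{b=1}^M\langle p^*,x^b\rangle.$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\langle p^r,e^{-x^{r+1}}\rangle\le\exp(-\langle p^r,x^{r+1}\rangle/2)$. The product of the left sides is $\langle p^0,e^{-\sum_bx^b}\rangle$. By Jensen's inequality, this is at least $\exp(-\mathrm{KL}(p^*\|p^0)-\sum_b\langle p^*,x^b\rangle)$. ∎

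## 3 Bounded-recall learners have high risk

We start with a lower bound that holds for all parameters.

**Theorem 3.1 (Lower Bound).** For every integer $k$ with $1\le k\le m-1$,
$$\mathsf R(n,m,\rho)\ge10^{-3}\min\left\{\frac1k,\ \ln\big(\max\{2,m/k\}\big)\cdot\max\Big\{\frac{\kappa k}{K},\,n^{-1/k}\Big\}\right\}.$$

Taking $k=\rho=1$ recovers the bound of Qiao and Valiant. The improvement comes from using $k$ families of models, arranged so that the more accurate families are less reliable. Each family is responsible for only a $1/k$ fraction of the time scales. At any scale, the learner must either accept a less accurate model or risk a failure that its recall is too short to foresee.

**Lemma 3.2.** Let $k,h\ge1$ be integers with $kh\le m-1$. Set
$$\Lambda=n^{1/k},\qquad q=\frac{\ln(2h)}{\ln(1+\Lambda/\rho)},\qquad \pi=1-\Big(1+\frac1{4\rho}\Big)^{-q}.$$
Then $\mathsf R(n,m,\rho)\ge\frac1{40}\min\{1/k,\pi\}$.

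*Proof.* We define random losses in continuous time and let $z_s$ be their average over $(s-1,s]$. For each $f=1,\dots,k$, family $f$ has $h$ models. Every model is generated independently as follows.

- Draw a rate $\lambda>0$ from the Gamma density proportional to $\lambda^{q-1}e^{-b_f\lambda}$, where $b_f=\rho\Lambda^{f-1}$. Then $\mathbb Ee^{-\lambda v}=(1+v/b_f)^{-q}$.
- A fair coin decides whether the model is *on* or *off* at time $0$. Its state flips at the points of a Poisson process on $\mathbb R$ of rate $\lambda$.
- Its loss is $(f-1)/(8k)$ while it is on, and $1$ while it is off.

The remaining models, of which there is at least one, have constant loss $1/8$. We call them family $k+1$.

Fix the learner's randomness, which also fixes $(t,w)$. It suffices to bound its expected excess risk on this random sequence. Choose $f\in\{1,\dots,k\}$ with $\Lambda^{f-1}\le w\le\Lambda^f$. Let $\mathcal G$ be the $\sigma$-field generated by all the paths on $[t-\rho w,t]$. The chosen model is $\mathcal G$-measurable.

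*Families up to $f$ may fail.* Consider a model $i$ in a family $f'\le f$, and suppose it flips $N$ times in $[t-\rho w,t]$. Given $\mathcal G$, its rate has a Gamma law with parameters $q+N$ and $b_{f'}+\rho w$. Since $b_{f'}\le\rho w$, the conditional probability of no flip in $(t,t+w/2]$ is
$$\Big(1+\frac{w/2}{b_{f'}+\rho w}\Big)^{-(q+N)}\le1-\pi.$$
Let $\tau$ be the first time at or after $t$ at which the model is off. It follows that $\Pr[\tau\le t+w/2\mid\mathcal G]\ge\pi$.

Given $\mathcal G$, $\lambda$ and $\tau$, the model is off at time $\tau+v$ with probability $(1+e^{-2\lambda v})/2\ge1/2$. So when $\tau\le t+w/2$, its expected average loss on the window is at least $1/4$. Its excess risk is nonnegative, and is at least its average loss minus $1/8$. Hence
$$\mathbb E[g_i(u(t,w))\mid\mathcal G]\ge\pi/8.\tag{2}$$

*Families after $f$ are less accurate.* Let $E$ be the event that some model of family $f$ is on throughout $(t,t+w]$. Each model of that family has this property with probability
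$$\tfrac12(1+w/b_f)^{-q}\ge\tfrac12(1+\Lambda/\rho)^{-q}=\frac1{4h}.$$
Thus $\Pr[E]\ge1-e^{-1/4}\ge1/5$. On $E$, every model in a later family has excess risk at least $1/(8k)$.

Let $B\in\mathcal G$ be the event that the learner chooses a family after $f$. By (2), its expected excess risk is at least
$$\frac\pi8\Pr[B^c]+\frac1{8k}\Pr[B\cap E]\ \ge\ \frac18\min\{\pi,1/k\}\,\Pr[E].\qquad∎$$

*Proof of Theorem 3.1.* Take $h=\lfloor(m-1)/k\rfloor$. Then $2h\ge h+1\ge\max\{2,m/k\}$. Concavity of the logarithm gives $\ln(1+\frac1{4\rho})\ge\kappa/4$, so
$$\pi\ge1-e^{-q\kappa/4}\ge\tfrac18\min\{1,q\kappa\}.$$
We bound $q\kappa$ in two ways. First, $1+\Lambda/\rho\le(1+1/\rho)^\Lambda$ gives $q\kappa\ge\ln(2h)\,n^{-1/k}$. Second, $1+\Lambda/\rho\le\Lambda(1+1/\rho)$ gives
$$q\kappa\ge\frac{\kappa\ln(2h)}{\kappa+K/k}\ge\frac13\min\Big\{1,\ \ln(2h)\frac{\kappa k}K\Big\}.$$
Lemma 3.2 now gives the theorem with constant $1/960$. ∎

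**Corollary 3.3.** The lower bound of Theorem 2.4 holds, and so does that of Theorem 2.3 for $m^2\ge K$.

*Proof.* See Appendix A.1 for the choices of $k$. ∎

## 4 Stationary Bounded-Recall Learners

### 4.1 Averaging over warm restarts

Suppose first that $\rho\ge1$. Algorithm 1 treats each block of $w$ points as one round of Hedge and restarts a random number of rounds before $t$. The $M$ blocks before the restart supply the prior.

> **Algorithm 1: WarmAverageRestart**
>
> **Input:** a power of two $M\le\sqrt n$, and $\beta>0$.
>
> 1. Draw $j$ and $t$ as in Section 2.1. Set $w=2^j$.
> 2. Draw $r$ uniformly from $\{0,\dots,M-1\}$. Set $s=t-rw$.
> 3. Form the prior $p^0=P(u(s-Mw,Mw))$.
> 4. Choose model $i$ with probability proportional to $p^0_i\exp\big(-\frac1w\sum_{\tau=s+1}^tz_{\tau,i}\big)$.

The algorithm reads at most the last $(2M-1)w$ points, and it is stationary.

**Theorem 4.1.** On every sequence, the expected excess risk of WarmAverageRestart is at most
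$$\frac{8\beta}{MJ}+\frac{16L}{\beta}+\frac{8\log_2(2M)}J.$$
For $\beta=\sqrt{2LMJ}$, this is $O\big(\sqrt{L/(MK)}+\log(2M)/K\big)$.

*Proof.* Fix $w$ and put $a=Mw$. For any integer $t$, let $\xi(t,r)\ge0$ be the expected excess risk of steps 3 and 4 at time $t$ with offset $r$. Grouping by restart point gives
$$\sum_{t\in\mathbb Z}\sum_{r=0}^{M-1}\xi(t,r)=\sum_{s\in\mathbb Z}\sum_{r=0}^{M-1}\xi(s+rw,r).\tag{3}$$

Fix $s$. For $-M<b\le M$, let $u^b=u(s+(b-1)w,w)$ and $x^b=g(u^b)\in[0,1]^m$. Let $u^-$ be the average of the $u^b$ over $b\le0$, and $u^+$ their average over $b\ge1$. Set $\bar u=(u^-+u^+)/2$ and $p^*=P(\bar u)$.

Subtracting the same number from every model's loss does not change the distribution in step 4. So the inner sum on the right of (3) is the total loss of Hedge on $x^1,\dots,x^M$, started from $P(u^-)$. By Lemma 2.7,
$$\sum_{r=0}^{M-1}\xi(s+rw,r)\le2\,\mathrm{KL}(p^*\|P(u^-))+2\sum_{b=1}^M\langle p^*,x^b\rangle.$$
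Lemma 2.6(b) bounds the cost of the restart:
$$\mathrm{KL}(p^*\|P(u^-))\le\beta\big(2\Phi(\bar u)-\Phi(u^-)-\Phi(u^+)\big).$$
Since every $x^b$ is nonnegative, Lemma 2.6(a) bounds the comparator's loss:
$$\sum_{b=1}^M\langle p^*,x^b\rangle\le\sum_{b=1-M}^M\langle p^*,x^b\rangle\le2M\Phi(\bar u)-\sum_{b=1-M}^MV(u^b).$$

Sum over $s$ and use (1) and (3). Given $w$, the expected excess risk is at most
$$\frac{8\beta}M\big(\Phi[2a]-\Phi[a]\big)+8\big(\Phi[2a]-V[w]\big).$$
We have $2a\le n$, so Lemma 2.6(c) bounds the second term by $8(V[2Mw]-V[w])+16L/\beta$. Finally, average over $j$ and apply Lemma 2.5 to $\Phi$ with $d=1$ and to $V$ with $d=\log_2(2M)$. ∎

**Remark 4.2.** The large factor $\beta$ multiplies a difference across only one scale, and averaging over restarts divides it by $M$. The difference across $\log_2(2M)$ scales has a constant coefficient because Hedge runs at learning rate $1$ after the restart. This is why the algorithm uses two learning rates.

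### 4.2 Recall shorter than the window

When $\rho<1$, there is no room to run Hedge after the restart. The learner plays the prior itself, and the average over offsets appears only in the analysis.

**Theorem 4.3.** Let $M\le\sqrt n$ be a power of two, and let $d=\log_2(2M)$. Draw $j$ and $t$ as in Section 2.1, set $a=2^j$ and $w=Ma$, and draw the model from $P(u(t-a,a))$. The expected excess risk is at most
$$\frac{8(2\beta+1)d}{J}+\frac{16L}\beta.$$
For $\beta=\sqrt{LJ/d}$, this is $O(\sqrt{Ld/K})$.

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 2.4.* Corollary 3.3 gives the lower bound. For the upper bound we choose $M$.

If $\rho\ge1$, let $M$ be the largest power of two that is at most $\min\{(\rho+1)/2,\,LK\}$. Then $2M-1\le\rho$ and $1/M\le4/\rho+2/(LK)$. Since $\kappa\ge(\ln2)/\rho$, Theorem 4.1 gives the claimed rate.

If $\rho<1$, let $M$ be the smallest power of two that is at least $1/\rho$. Then $\log_2(2M)=O(\kappa)$, and Theorem 4.3 gives the claimed rate.

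If either choice has $M>\sqrt n$, then $\ln(LK)\ge K/2$ or $\kappa\ge K/4$, respectively. The claimed rate is then of constant order, and any learner attains it. ∎

## 5 Small model classes

We now return to $\rho=1$. There the hardest instance of Section 3 uses about $\sqrt{K/L}$ families, which a small class cannot supply. A learner can exploit this. The gap $g_i$ of each model is convex, which limits the number of scales at which that model can look best and then fail. Combining this observation with a modified entropy gives the next bound.

**Theorem 5.1.** For every $m$ and $n$, a stationary learner with recall $1$ attains the rate of Theorem 2.3.

*Proof.* See Appendix A.3. ∎

The adversary can in turn use each model many times by keeping its failures brief. This produces the logarithmic factor in the first case of Theorem 2.3.

**Theorem 5.2.** If $m^2\le K$, then $\mathsf R(n,m,1)=\Omega\big(\frac mK\ln(2+\frac K{m^2})\big)$.

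*Proof.* See Appendix A.4. ∎

Together with Corollary 3.3, these two theorems prove Theorem 2.3.

## 6 Conclusion and Future Work

We have determined the optimal risk of bounded-recall selective learning for all class sizes, and its dependence on the length of the recall for all classes of at least $\ln^2n$ models. Some questions remain.

- For $\rho\ne1$ and $m<\ln^2n$, our upper and lower bounds need not match.
- As in the original definition, our learners choose the window before seeing data. Our lower bounds do not cover data-dependent stopping rules.
- Our algorithms keep a weight for every model. We do not know whether the same tradeoff is attainable with only an optimization oracle for the class.

## A Omitted Proofs

### A.1 Proof of Corollary 3.3

*Theorem 2.4.* Let $m\ge K^2$, and set $\varepsilon_1=\sqrt{L\kappa/K}$ and $\varepsilon_2=\ln(LK)/K$. Since $n\ge512$, we have $\ln(LK)\ge3$. Every positive integer $k\le K$ satisfies $k\le m-1$ and $\ln(m/k)\ge L/2$.

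If $\varepsilon_1\ge\varepsilon_2$, take $k=\max\{1,\lfloor1/\varepsilon_1\rfloor\}\le K$. Then $1/k\ge\min\{1,\varepsilon_1\}$. Also $k\ge1/(2\varepsilon_1)$, so $\frac L2\cdot\frac{\kappa k}K\ge\varepsilon_1/4$.

If $\varepsilon_1<\varepsilon_2$, take $k=\lceil2/\varepsilon_2\rceil\le2K/3+1\le K$. Then $1/k\ge\min\{1,\varepsilon_2\}/3$. Also $n^{1/k}\le\sqrt{LK}$, so
$$\frac L2\,n^{-1/k}\ge\frac{\sqrt{LK}}{2K}\ge\frac{\varepsilon_2}2.$$
In both cases Theorem 3.1 gives $\Omega(\min\{1,\varepsilon_1+\varepsilon_2\})$.

*Theorem 2.3.* Let $\rho=1$ and $y=m^2/K\ge1$, and set $\varepsilon=\sqrt{\ln(2+y)/K}$. Take $k=\max\{1,\lfloor1/\varepsilon\rfloor\}$. Then $k<\sqrt K\le m$, and
$$\ln\max\{2,m/k\}\ge\ln\max\{2,\sqrt y\}\ge\tfrac13\ln(2+y).$$
Since $1/k\ge\min\{1,\varepsilon\}$ and $k\ge1/(2\varepsilon)$, Theorem 3.1 gives $\Omega(\min\{1,\varepsilon\})$. ∎

### A.2 Proof of Theorem 4.3

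Fix $a$, and let $\xi(t)$ be the expected excess risk at time $t$. Fix an integer $s$. For $b=1,\dots,2M$, let $u^b=u(s+(b-1)a,a)$. Let $\bar u$ be the average of the $u^b$, let $\bar x$ be the average of the $g(u^b)$, and let $p^*=P(\bar u)$.

For $1\le r\le M$, the learner at time $s+ra$ plays $P(u^r)$ on blocks $r+1,\dots,r+M$. Each $g_i$ is convex and nonnegative, so the excess risk of model $i$ on these blocks is at most $2\bar x_i$. Applying Lemma 2.7 to the single vector $\bar x$ gives
$$\xi(s+ra)\le2\langle P(u^r),\bar x\rangle\le4\,\mathrm{KL}(p^*\|P(u^r))+4\langle p^*,\bar x\rangle.$$
Average over $r$, and extend the sum of relative entropies to all $2M$ blocks. Lemma 2.6(a) and (b) give
$$\frac1M\sum_{r=1}^M\xi(s+ra)\le8\beta\Big(\Phi(\bar u)-\frac1{2M}\sum_b\Phi(u^b)\Big)+4\Big(\Phi(\bar u)-\frac1{2M}\sum_bV(u^b)\Big).$$
Sum over $s$, and use (1) and Lemma 2.6(c). Given $a$, the expected excess risk is at most
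$$16\beta\big(\Phi[2Ma]-\Phi[a]\big)+8\big(V[2Ma]-V[a]\big)+16L/\beta.$$
Lemma 2.5 now gives the first claim. The second follows because $d\le J+1$. ∎

### A.3 Proof of Theorem 5.1

*The learner.* Set $\gamma=(K/m^2)^2$ and
$$\omega(s)=\min\{1,\sqrt{s/\gamma}\},\qquad I=\int_0^1\frac{\omega(s)}s\,ds,\qquad\varepsilon=\sqrt{I/K},\qquad\beta=I/\varepsilon.$$
Define $\psi$ on $[0,1]$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\omega(s)/(\beta s)$. It is strictly convex and continuously differentiable, with $0\le\psi'\le\varepsilon$.

Let $\tilde P(u)$ be the distribution $p$ that minimizes $\langle p,u\rangle+\sum_i\psi(p_i)$. The learner draws $j$ and $t$ as in Section 2.1, sets $w=2^j$, and draws its model from $\tilde P(u(t-w,w))$.

Moving mass from model $i$ to the best model cannot improve the objective at its minimizer. Therefore
$$\tilde P(u)_i>0\quad\Longrightarrow\quad g_i(u)\le\varepsilon.\tag{4}$$

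*Potentials.* Let $\tilde\Phi(u)$ be the minimum of the objective, minus its minimum at $u=0$. This function is concave. The uniform distribution is the minimizer at $u=0$, so $0\le\tilde\Phi(u)\le\operatorname{mean}(u)$.

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=\min\{1/y,\gamma y\}$. Let $Q=\varphi'(1)$ and $H(u)=\sum_i\varphi(g_i(u))$. Each summand is convex, because $\varphi$ is convex and nondecreasing. Also $0\le H(u)\le mQ\cdot\operatorname{mean}(u)$.

*One window.* Let $u^-=u(t-w,w)$, $u^+=u(t,w)$ and $\bar u=(u^-+u^+)/2$. For $F\in\{V,\tilde\Phi,H\}$, write
$$\Gamma_F=\Big|F(\bar u)-\tfrac12\big(F(u^-)+F(u^+)\big)\Big|.$$
Put $p=\tilde P(u^-)$, $p^*=\tilde P(\bar u)$ and $x_i=g_i(u^+)$. We claim that the expected excess risk satisfies
$$\langle p,x\rangle\le8\varepsilon+2\Gamma_V+4\beta\,\Gamma_{\tilde\Phi}+128\,\Gamma_H.\tag{5}$$

Let $S$ be the set of models with $p_i>0$ and $x_i>8\varepsilon+2\Gamma_V$. The models outside $S$ contribute at most $8\varepsilon+2\Gamma_V$. For $i\in S$ we use
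$$p_ix_i\le p_i\omega(p_i)+x_i^2\varphi''(x_i).\tag{6}$$
This is clear if $x_i\le\omega(p_i)$. Otherwise $\omega(p_i)<x_i\le1$, so $p_i\le\min\{1,\gamma x_i^2\}=x_i\varphi''(x_i)$.

Consider the first term of (6). For $i\in S$,
$$g_i(\bar u)=\tfrac12\big(g_i(u^-)+x_i\big)-\Gamma_V>\varepsilon,$$
so $p_i^*=0$ by (4). Let $D_\psi(a,b)=\psi(a)-\psi(b)-\psi'(b)(a-b)\ge0$. By first-order optimality of $p$, the objective for $u^-$ at $p^*$ exceeds its minimum by at least $\sum_iD_\psi(p_i^*,p_i)$. The objective for $u^+$ at $p^*$ is at least its minimum. Averaging these two statements gives
$$\Gamma_{\tilde\Phi}\ge\frac12\sum_{i\in S}D_\psi(0,p_i)=\frac1{2\beta}\sum_{i\in S}\int_0^{p_i}\omega(s)\,ds\ge\frac1{4\beta}\sum_{i\in S}p_i\omega(p_i).$$
The last step uses the concavity of $\omega$.

Consider the second term of (6). Fix $i\in S$ and let $a=g_i(u^-)$. By (4), $a\le\varepsilon\le x_i/8$. Since $g_i(\bar u)\le(a+x_i)/2$, the contribution of model $i$ to $\Gamma_H$ is at least
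$$\frac{\varphi(a)+\varphi(x_i)}2-\varphi\Big(\frac{a+x_i}2\Big)=\frac12\int_a^{x_i}\min\{y-a,\,x_i-y\}\,\varphi''(y)\,dy.$$
On $[x_i/4,3x_i/4]$, the minimum is at least $x_i/8$ and $\varphi''(y)\ge\varphi''(x_i)/4$. So this contribution is at least $x_i^2\varphi''(x_i)/128$. All other models contribute nonnegatively. This proves (5).

*Averaging.* Each potential is concave or convex, so $\frac1n\sum_t\Gamma_F=|F[2w]-F[w]|$, and the sign of this difference does not depend on $w$. By (1), (5) and Lemma 2.5, the expected excess risk is at most
$$8\varepsilon+\frac2J\big(2+4\beta+128\,mQ\big)=O\Big(\sqrt{\frac IK}+\frac{1+mQ}K\Big).$$
If $m^2\le K$, direct integration gives $I=2m^2/K$ and $Q=\frac12+\ln(K/m^2)$. If $m^2\ge K$, it gives $I=2+2\ln(m^2/K)$ and $mQ=K^2/(2m^3)\le\sqrt K/2$. In each case the bound is the rate of Theorem 2.3. ∎

### A.4 Proof of Theorem 5.2

Let $D\ge8$ be the least integer with $m^2D\,2^{D-3}>\log_2n$. Set
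$$\Delta=2^{-D},\qquad G=mD,\qquad k=\frac m{8\Delta},\qquad\theta=(1-\Delta)^{1/m}.$$
Then $k$ is an integer and $\log_2n<Gk$. Minimality of $D$ gives $2^D=O(y/\ln(2+y))$, where $y=K/m^2\ge1$. So it suffices to prove a lower bound of $\Delta/(192m)$.

By Bernoulli's inequality, for $0\le f<k$,
$$\theta^f\ge\frac78,\qquad\frac{7\Delta}{8m}\le\theta^f-\theta^{f+1}\le\Delta.\tag{7}$$

*The sequence.* Number the models $0,\dots,m-1$. Draw $o$ uniformly from $\{G,2G,3G,4G\}$, and let $\sigma_f=4Gf-o$. Given $o$, generate independent *pulse trains* $y_f:\mathbb R\to\{0,1\}$ for $f=0,\dots,k-1$ as follows.

- Draw $d_f$ uniformly from $\{\sigma_f+1,\dots,\sigma_f+3G\}$.
- The train has period $2^{d_f+D}$ and a uniformly random phase.
- In each period it equals $1$ on a single interval of length $2^{d_f}$.

Train $f$ belongs to model $f\bmod m$. The *reward* of model $i$ at time $\tau$ is
$$\theta^i\prod_{f\equiv i\ (\mathrm{mod}\ m)}\big(1-y_f(\tau)\big).$$
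Its loss $z_{s,i}$ is one minus its average reward on $(s-1,s]$.

Fix the learner's randomness, and hence $(t,w)$. Let $j=\lfloor\log_2w\rfloor$. For one of the four values of $o$, the integer $\lfloor(j+o-G)/G\rfloor$ equals $4f$ for some $f\ge0$. Since $j<Gk$, this $f$ is less than $k$. Condition on that value of $o$, so that
$$\sigma_f+G\le j<\sigma_f+2G.$$
Call model $f\bmod m$ the *leader* and model $(f+1)\bmod m$ the *runner-up*.

*Earlier trains average out.* Let $R_i$ be the reward of model $i$ computed from the trains before $f$ only. Every pulse length is a multiple of the periods of all earlier trains. Hence each train of model $i$ multiplies its mean reward by exactly $1-\Delta=\theta^m$.

It follows that $R_i$ has mean $\theta^\nu$, where $\nu$ is the least integer with $\nu\ge f$ and $\nu\equiv i\pmod m$. This mean is $\theta^f$ for the leader, $\theta^{f+1}$ for the runner-up, and smaller for every other model. Moreover, $2^{\sigma_f}$ is a period of $R_i$. So the average of $R_i$ on $(t,t+w]$ differs from its mean by at most
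$$2^{\sigma_f}/w\le2^{-G}=\Delta^m\le\frac\Delta{16m}.\tag{8}$$

*Later trains are usually absent.* A train after $f$ has pulses of length at least $w$. One of them meets the window with probability at most $2\Delta$. The leader and runner-up own $1/(4\Delta)$ trains in total. So with probability at least $1/2$, none of their later trains has a pulse that meets the window.

Condition on all trains other than $f$, and assume this event holds. Whenever $y_f$ vanishes on $(t-w,t]$, the learner now sees the same data. It therefore chooses the same model, which we call $\hat\imath$.

*Case 1: $\hat\imath$ is not the leader.* With probability $1/3$ we have $d_f>\sigma_f+2G$. Then the pulses of $y_f$ have length at least $2w$, and they meet $(t-w,t+w]$ with probability at most $2\Delta$. So $y_f$ vanishes on this interval with probability at least $1/4$. In that event, (7) and (8) show that the excess risk is at least
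$$\theta^f-\theta^{f+1}-\frac\Delta{8m}\ge\frac{3\Delta}{4m}.$$

*Case 2: $\hat\imath$ is the leader.* Let $d$ be one of the $D-4$ integers in $[j-D+4,\,j-1]$, and put $\ell=2^d$. Then $d$ is a possible value of $d_f$, and $8\Delta w\le\ell\le w/2$.

Consider the event that $d_f=d$ and a pulse of $y_f$ begins in $(t,t+w/2]$. Its probability is $\frac1{3G}\cdot\frac{w\Delta}{2\ell}$. On this event the pulse lies inside the window. The period is at least $8w$, so $y_f$ vanishes on $(t-w,t]$ and the learner chooses the leader.

Since $\ell$ is a multiple of $2^{\sigma_f}$, the pulse lowers the leader's average reward by exactly $\theta^f\ell/w$. Comparing with the runner-up and using (7) and (8), the excess risk is at least
$$\frac{7\ell}{8w}-2\Delta\ge\frac\ell{2w}.$$
These events are disjoint for different $d$. Together they contribute at least $(D-4)\Delta/(12G)\ge\Delta/(24m)$ to the expected excess risk.

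In both cases the conditional expected excess risk is at least $\Delta/(24m)$. The events on which we conditioned have probability at least $\frac14\cdot\frac12$. The expected excess risk is therefore at least $\Delta/(192m)$. ∎
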